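# The range of the variance of the kernel density estimator under a φ-mixing sample

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider the kernel estimator $f_n$, with bandwidths $h_n\to0$, of the bounded and uniformly continuous common density $f$ of a φ-mixing sequence in $\mathbb R^d$. Stationarity is not assumed. Berry-Esséen bounds for $f_n(x)$ have been proved under the hypothesis that $\sigma_1^2(x)=\liminf nh_n^d\operatorname{Var}f_n(x)$ is positive. We ask when this hypothesis can fail, and how far dependence can lower the variance.

For a bounded integrable kernel with integral one, polynomial bandwidths and $f(x)>0$, a mixing rate forces $\sigma_1^2(x)>0$ if and only if it is $O((\log n)^{-1/2})$. If the kernel is also nonnegative, the rate forces $\sigma_1^2(x)$ to be at least its value under independence if and only if it is $o((\log n)^{-1/2})$.

For any square integrable kernel and samples with $\sum\varphi^{1/2}(n)<\infty$, the possible values of $\liminf nh_n^d\int\operatorname{Var}f_n$ form a half-line, whose endpoint is a ground state energy. For the Fourier kernel we compute the endpoint when $d=1,8,24$. It is half of the independent value when $d=1$, and it comes from the $E_8$ and Leech lattices when $d=8,24$.

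**MSC:** 62G07; 60G99; 52C17

**Keywords:** kernel density estimation; φ-mixing sequence; asymptotic variance; higher-order kernel; sphere packing

## 1 Introduction

The basic theory of kernel density estimation is set out in the books of Prakasa Rao [1] and Silverman [2]. For an independent sample in $\mathbb R^d$, the normalized variance $nh_n^d\operatorname{Var}f_n(x)$ tends to $f(x)\int K^2$. This paper is about the numbers that can take the place of that limit when the observations are dependent.

Write $\mathcal F_s^t=\sigma(X_i:s\le i\le t)$ and
$$\varphi(n)=\sup_{t\ge1}\ \sup\{|P(B\mid A)-P(B)|:A\in\mathcal F_1^t,\ P(A)>0,\ B\in\mathcal F_{t+n}^\infty\}.$$
The sequence is φ-mixing when $\varphi(n)\to0$, and $m$-dependent when $\varphi(m+1)=0$; see Billingsley [3].

Most work on dependent samples imposes conditions on joint densities, under which the independent limit persists. We mention Robinson [4] and Kuffner *et al.* [5] for strong mixing, and Bradley [6] and Zhao and Lin [7] for ρ-mixing. Without such conditions, Dedecker and Prieur [8] bounded the variance from above, and Sköld and Roberts [9] showed how the ties of a Metropolis-Hastings chain increase it. Ben Abdellah *et al.* [10] lowered the variance with randomized quasi-Monte Carlo points, which are not subject to a mixing condition.

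Yang and Hu [11, Theorem 3.1] proved a Berry-Esséen bound for identically distributed observations with $d=1$ and $\varphi(n)=O(n^{-18/5})$. They assumed neither stationarity nor joint densities. Instead they required
$$\sigma_1^2(x):=\liminf_{n\to\infty}nh_n^d\operatorname{Var}f_n(x)>0,\tag{1.1}$$
leaving $\sigma_1^2(x)$ unspecified. Can (1.1) fail at a point where $f(x)>0$? Can a φ-mixing sample be better than an independent one, and by how much? We have not found these questions in the literature.

Theorems 3.1 and 3.2 answer the first question for bounded integrable kernels and polynomial bandwidths. The critical mixing rate is $(\log n)^{-1/2}$, and no assumption on joint densities is involved. Theorems 3.3 and 3.4 answer the second question for the integrated variance, when $\sum\varphi^{1/2}(n)<\infty$. Nonnegative kernels gain nothing from dependence, whereas every kernel of order greater than two can gain. The best possible gain is the solution of an energy minimization problem for finite point configurations. Section 2 contains the assumptions and lemmas, and Section 3 the theorems and their proofs.

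Below, a *sample* is a sequence of $\mathbb R^d$-valued random variables with common density $f$. The letters $c,C$ denote positive constants that do not depend on $n$. We write $\|K\|^2=\int K^2$, $y_+=\max(y,0)$ and $\hat K(\zeta)=\int K(u)e^{-2\pi i u\cdot\zeta}du$.

## 2 Some assumptions and lemmas

The estimator is
$$f_n(x)=\frac1{nh_n^d}\sum_{i=1}^nK\Big(\frac{x-X_i}{h_n}\Big).$$
Condition (A₁) is always in force. The others are used only where stated.

**(A₁)** $f$ is bounded and uniformly continuous, $K$ is a nonzero real function in $L^2(\mathbb R^d)$, and $0<h_n\to0$.

**(A₂)** $K$ is bounded and integrable, and $\int K=1$.

**(A₃)** $n^{-\alpha_2}\le h_n^d\le n^{-\alpha_1}$ for all large $n$, where $0<\alpha_1\le\alpha_2<1$.

**(A₄)** The pairs $(X_i,X_j)$, $i\ne j$, have densities bounded by a common constant.

We allow $K$ to change sign, as kernels of order greater than two must. Put $\epsilon=h_n^d$ and $\xi_i=\xi_i(x)=K((x-X_i)/h_n)$. Then $n\epsilon\operatorname{Var}f_n(x)=(n\epsilon)^{-1}\operatorname{Var}\sum_{i\le n}\xi_i$, and
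$$\epsilon^{-1}E\xi_1^2\to f(x)\|K\|^2,\qquad (E\xi_1)^2=o(\epsilon).\tag{2.1}$$
For the second relation, split $K$ into a compactly supported part and a part of small $L^2$ norm. For a Borel set $G$, the integrated counterpart of $\sigma_1^2(x)$ is
$$V(G)=\liminf_{n\to\infty}nh_n^d\int_G\operatorname{Var}f_n(x)\,dx.$$

Two constants of the kernel will occur. Under (A₂), choose $\lambda>0$ with $\int\min(K_+,\lambda)=1$ and define
$$w(K)=\int\min(K_+,\lambda)^2>0.$$
If $K\ge0$, then $w(K)=\|K\|^2$.

Next let $\kappa(y)=\int K(u)K(u+y)\,du$, which is continuous and vanishes at infinity. The energy of a configuration $\mathbf a=(a_1,\dots,a_N)$ of points of $\mathbb R^d$, with repetitions allowed, is
$$\mathcal E(\mathbf a)=\int\Big(\sum_jK(u-a_j)\Big)^2du=\sum_{j,l}\kappa(a_j-a_l).$$
Define
$$\gamma_k=\gamma_k(K)=\inf_{1\le N\le k}\ \inf_{\mathbf a}\frac{\mathcal E(\mathbf a)}N,\qquad \gamma=\gamma(K)=\inf_k\gamma_k.$$
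In statistical mechanics, $(\|K\|^2-\gamma)/2$ is the stability constant of the pair potential $\kappa$; see Ruelle [12].

Each $\gamma_k$ is attained. Indeed, along a suitable minimizing sequence every difference $a_j-a_l$ converges or tends to infinity. The energy then converges to a sum of energies of subconfigurations, and one of these has energy per point at most $\gamma_k$.

**Lemma 2.1** (Billingsley [3], Section 20) *If $U$ is $\mathcal F_1^t$-measurable and $U'$ is $\mathcal F_{t+k}^\infty$-measurable, then $|\operatorname{Cov}(U,U')|\le2\varphi^{1/2}(k)\|U\|_2\|U'\|_2$. Almost surely, the conditional law of $(X_i)_{i\ge t+k}$ given $\mathcal F_1^t$ is within total variation distance $\varphi(k)$ of its unconditional law.*

The *$g$-partition* of $\{1,\dots,n\}$ consists of $M=\lfloor n/g\rfloor$ consecutive blocks $I_1,\dots,I_M$. All have length $g$ except the last, whose length lies in $[g,2g)$.

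**Lemma 2.2** *Let $\sum\varphi^{1/2}(k)<\infty$ and $Y_i=F(X_i)\in L^2$. Then $\operatorname{Var}\sum_{i\le n}Y_i\le CnEY_1^2$, and*
$$\Big|\operatorname{Var}\sum_{i\le n}Y_i-\sum_k\operatorname{Var}\sum_{i\in I_k}Y_i\Big|\le r_g\,nEY_1^2,\qquad r_g=4\sum_{k\ge1}\min(1,k/g)\varphi^{1/2}(k).$$
*Moreover $r_g\to0$ as $g\to\infty$.*

*Proof* At most $n\min(1,k/g)$ pairs $(i,i+k)$ lie in different blocks. Apply Lemma 2.1. □

**Lemma 2.3** *Under (A₂) there is a function $\psi$ with $|\psi(y)|\le2\lambda|y|$ and $\int\psi(K)=w(K)$, such that $(\sum_jy_j)^2\ge\sum_j\psi(y_j)$ for all finite families of real numbers.*

*Proof* Let $z(y)=\min(y_+,\lambda)$, $q=2\lambda z-z^2$ and $\psi(y)=2\lambda y-q(y)$. The function $q$ is nondecreasing, vanishes on $(-\infty,0]$ and is concave on $[0,\infty)$. Hence it is subadditive, and $\sum\psi(y_j)\le\psi(\sum y_j)$. Now $\psi(y)$ equals $2\lambda y$, $y^2$ and $2\lambda y-\lambda^2$ on $(-\infty,0]$, $[0,\lambda]$ and $[\lambda,\infty)$, respectively. Thus $\psi(y)\le y^2$ and $|\psi(y)|\le2\lambda|y|$. The integral follows from $\int K=\int z(K)=1$. □

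The next two lemmas handle very slow mixing. Let $\mathcal G_1,\dots,\mathcal G_M$ be σ-fields, and let $E_t,P_t$ denote conditioning on $\sigma(\mathcal G_1,\dots,\mathcal G_t)$, with $E_0=E$. Let $W_k$ be centered and $\mathcal G_k$-measurable. Suppose that, almost surely,
$$E_{k-1}W_k^4\le B^4,\qquad |P_t(A)-P(A)|\le\eta\quad\text{for }A\in\sigma(\mathcal G_k:k\ge t+2).\tag{2.2}$$
For an integer interval $I$, write $W_I=\sum_{k\in I}W_k$.

**Lemma 2.4** *Let (2.2) hold with $\eta\le1/16$. For real weights $c=(c_k)$, put $Z_I=\sum_{k\in I}c_kW_k$, $\sigma^2=\max_I\operatorname{Var}Z_I$ and $b=B\|c\|_4$, where $\|c\|_4^4=\sum c_k^4$. Then for $0\le t<T\le M$,*
$$|E_tZ_{(t,T]}|\le28\eta\sigma+6b,\qquad (E_tZ_{(t,T]}^4)^{1/4}\le32(\sigma+b).$$

*Proof* We use a stopping argument of Ottaviani's type, as Peligrad [13] did for φ-mixing tail and moment inequalities. Let $\Delta$ and $\Delta_4$ be the maxima over $t,T$ of the essential suprema of the two left-hand sides. Both are finite. Also
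$$E_t\max_{k>t}|c_kW_k|^4\le b^4.\tag{2.3}$$

Fix $t,T$ and put $U=Z_{(t+1,T]}$ and $\ell=12(\sigma+b)$. Let $\tau$ be the first $k\in(t+1,T]$ with $|Z_{(t+1,k]}|>\ell$, and let $A$ be the event that such a $k$ exists. Separating the first summand and using Markov's inequality, we have for every $k$
$$P_k\big(|Z_{(k,T]}|>4(\sigma+b)\big)\le\tfrac1{256}+\tfrac1{16}+\eta\le\tfrac12.$$
Conditioning on $\{\tau=k\}$ gives $P(A)\le2P(|U|>8(\sigma+b))\le1/32$. By (2.2), $P_t(A)\le3/32$.

Let $U'=Z_{(t+1,\tau-1]}$ on $A$ and $U'=U$ otherwise. Then $|U'|\le\ell$, $U'$ depends only on the $W_k$ with $k\ge t+2$, and
$$U=U'+1_Ac_\tau W_\tau+1_AZ_{(\tau,T]}.$$
Since $EU=0$, we may apply $E_t-E$ to the three terms. They contribute at most $2\eta\ell$, $2b$ and $(3/32+1/32)\Delta$, the last by conditioning on $\{\tau=k\}$. Adding the summand $c_{t+1}W_{t+1}$, we get
$$\Delta\le24\eta(\sigma+b)+3b+\Delta/8.$$
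The same decomposition, (2.3) and the conditional Minkowski inequality give $\Delta_4\le\ell+2b+(3/32)^{1/4}\Delta_4$. Solving these two inequalities proves the lemma. □

**Lemma 2.5** *Let (2.2) hold and put $J=\lceil\log_2M\rceil+1$. There are absolute constants $c_0,C$ such that, if $\eta\sqrt J\le c_0$ and $L$ is a power of two, then*
$$\Big|\operatorname{Var}W_{[1,M]}-\sum_{k,l}\Big(1-\frac{|k-l|}L\Big)_+\operatorname{Cov}(W_k,W_l)\Big|\le CB^2M\big(\eta\sqrt J+L^{-1/4}\big).$$

*Proof* Take $c_0\le1/16$ and let $\Lambda=\max\{B^2,\max_I\operatorname{Var}(W_I)/|I|\}$. Fix an interval $I_0\subset[1,M]$ and replace $W_k$ by zero for all integers $k\notin I_0$. This preserves (2.2) and the bound $\operatorname{Var}W_I\le\Lambda|I|$.

We first bound the conditional means at all scales together. Fix $t\in I_0$, and put $D_0=\{t+1\}$ and $D_l=(t+2^{l-1},t+2^l]$ for $1\le l<J$. These sets cover $(t,M]$. Given $u\in\mathbb R^J$ with Euclidean norm $|u|$, let $c_k=2^{-l/2}u_l$ on $D_l$ and $c_k=0$ elsewhere.

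In the notation of Lemma 2.4, $\operatorname{Var}Z_{I\cap D_l}\le\Lambda u_l^2$. The weights after time $t+2^l$ have $\ell^4$ norm at most $2^{-l/4}|u|$. Applying that lemma to them bounds the covariance of $Z_{I\cap D_l}$ with the later part of $Z_I$. Hence
$$\sigma^2\le\Lambda|u|^2+2\sum_l\sqrt\Lambda\,|u_l|\big(28\eta\sigma+6B2^{-l/4}|u|\big)\le C\Lambda|u|^2+56\eta\sqrt{J\Lambda}\,|u|\sigma.$$
Thus $\sigma\le C\sqrt\Lambda|u|$, and Lemma 2.4 yields
$$\Big|\sum_kc_kE_tW_k\Big|\le C\sqrt\Lambda\,\big(\eta|u|+\|c\|_4\big).\tag{2.4}$$
By continuity this holds almost surely for all $u$ at once, so $u$ may be random.

We now use dyadic doubling, as in Ibragimov [14] and Peligrad and Utev [15], averaged over the cutting point. Put
$$v(L)=\frac1L\sum_{t\in\mathbb Z}\operatorname{Var}W_{(t,t+L]}=\sum_{k,l}\Big(1-\frac{|k-l|}L\Big)_+\operatorname{Cov}(W_k,W_l).$$
Then $v(L)\to\operatorname{Var}W_{I_0}$ as $L\to\infty$, and
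$$v(2L)-v(L)=\frac1L\sum_{t\in I_0}\operatorname{Cov}\big(W_{(t-L,t]},W_{(t,t+L]}\big).$$
For $L=2^{j_0}$, telescoping gives
$$\operatorname{Var}W_{I_0}-v(L)=\sum_{t\in I_0}E\sum_kc_k^{(t)}E_tW_k,\qquad c^{(t)}=\sum_{j\ge j_0}2^{-j}W_{(t-2^j,t]}\,1_{(t,t+2^j]}.$$
The weights $c^{(t)}$ are constant on each $D_l$. Since $\|W_{(t-2^j,t]}\|_2\le\sqrt{\Lambda2^j}$, the corresponding $u_l$ satisfy $\|u_l\|_2\le4\sqrt\Lambda$. Therefore
$$E|u|\le4\sqrt{J\Lambda},\qquad E\|c^{(t)}\|_4\le\sqrt\Lambda\sum_{j\ge j_0}2^{-j/4}\le7\sqrt\Lambda\,L^{-1/4}.$$
By (2.4), with an absolute constant $C_1$,
$$|\operatorname{Var}W_{I_0}-v(L)|\le C_1\Lambda|I_0|\big(\eta\sqrt J+L^{-1/4}\big).\tag{2.5}$$

It remains to bound $\Lambda$. Choose $c_0$ and a power of two $L_1$ with $C_1(c_0+L_1^{-1/4})\le1/2$. Since $v(L_1)\le L_1B^2|I_0|$, maximizing over $I_0$ in (2.5) gives $\Lambda\le L_1B^2+\Lambda/2$. Insert this in (2.5) with $I_0=[1,M]$. □

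**Lemma 2.6** (Viazovska [16], Cohn *et al.* [17]) *Let $(d,r_d)$ be $(1,1)$, $(8,\sqrt2)$ or $(24,2)$. There is an even continuous real function $p$ on $\mathbb R^d$, with $p$ and $\hat p$ integrable, such that*
$$p(0)=\hat p(0)=1,\qquad \hat p\ge0,\qquad p(\zeta)\le0\ \text{ for }|\zeta|\ge r_d.$$

For $d=1$ one takes $p(\zeta)=(1-|\zeta|)_+$.

## 3 Main results

**Theorem 3.1** *Let (A₂) hold and fix $x$.*

*(i) Suppose that $\sum\varphi^{1/2}(n)<\infty$, or that (A₃) holds and $\varphi(n)=o((\log n)^{-1/2})$. Then*
$$\sigma_1^2(x)\ge w(K)f(x).$$
*If (A₄) also holds, then $nh_n^d\operatorname{Var}f_n(x)\to f(x)\|K\|^2$.*

*(ii) Suppose that (A₃) holds, $\varphi(n)=O((\log n)^{-1/2})$ and $f(x)>0$. Then $\sigma_1^2(x)>0$.*

*Proof* We have $E|\xi_i|\le C_2\epsilon$, where $C_2=\|f\|_\infty\int|K|$. For a $g$-partition, put $W_k=\sum_{i\in I_k}(\xi_i-E\xi_i)$. By Lemma 2.3 and dominated convergence,
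$$\operatorname{Var}W_k\ge|I_k|E\psi(\xi_1)-|I_k|^2(E\xi_1)^2\ge|I_k|\epsilon\big\{w(K)f(x)-o(1)-2C_2^2g\epsilon\big\}.\tag{3.1}$$
Under (A₄), $E|\xi_i\xi_j|\le C\epsilon^2$ for $i\ne j$, and so
$$\operatorname{Var}W_k=|I_k|\epsilon\big\{f(x)\|K\|^2+o(1)+O(g\epsilon)\big\}.\tag{3.2}$$
If $\sum\varphi^{1/2}(n)<\infty$, part (i) follows from these estimates and Lemma 2.2, by letting first $n$ and then $g$ tend to infinity.

From now on assume (A₃) and $\varphi(n)=O((\log n)^{-1/2})$. Fix $\delta\in(0,1/2)$ and take $g=\lfloor\delta/\epsilon\rfloor$. Let $\mathcal G_k$ be generated by the observations in $I_k$. We check (2.2) with $\eta=\varphi(g)$ and a constant $B$.

Choose $r$ with $\varphi(r)\le1/4$. For a block $I$, let $T_s=\sum_{i\in I,\,i>s}|\xi_i|$. Since $ET_s\le C_2$, discarding $r$ terms and using Markov's inequality gives
$$P(T_s>H_0\mid\mathcal F_1^s)\le\tfrac12,\qquad H_0=r\|K\|_\infty+4C_2.$$
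Stop when the partial sum first exceeds $H_0$, and repeat. This gives $P(T_s>j(H_0+\|K\|_\infty)\mid\mathcal F_1^s)\le2^{-j}$ for all $j$, which proves (2.2).

For $k<l$, the centered sum of the first $g'=\lfloor g^{1/3}\rfloor$ terms of $W_l$ has variance at most $Cg'^2\epsilon\to0$. Apply Lemma 2.1 to the remaining terms. It follows that
$$\max_{k\ne l}|\operatorname{Cov}(W_k,W_l)|\to0.\tag{3.3}$$

If $\varphi(n)=o((\log n)^{-1/2})$, then (A₃) gives $\eta\sqrt J\to0$. Use Lemma 2.5 and (3.3), letting first $n$ and then $L$ tend to infinity. We obtain
$$\operatorname{Var}\sum_{i\le n}\xi_i=\sum_k\operatorname{Var}W_k+o(M),\qquad M\sim n\epsilon/\delta.$$
Part (i) now follows from (3.1) and (3.2) on letting $\delta\to0$.

For (ii) we merge blocks a bounded number of times. Consider partitions into consecutive blocks of length at least $g$, with centered block sums $W_k$. Say that such a partition has *level $A$* if
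$$\operatorname{Var}W_k\ge A,\qquad \max_{k\ne l}|\operatorname{Cov}(W_k,W_l)|=o(A),\qquad (2.2)\text{ holds with }B^2=DA.$$
Here $D\ge3\cdot160^2$ is a fixed constant. For a small fixed $\delta$ and a large $D$, (3.1) and (3.3) show that the $g$-partition has a constant level $A_0>0$.

Put $Q=\lfloor n^\rho\rfloor$. We have $\eta\sqrt{\log Q}\le C\sqrt\rho$, with $C$ independent of $\rho$. Take $\rho$ small and $L$ large, both independent of $n$ and $A$. For large $n$, Lemma 2.5 then shows that in a partition of level $A$,
$$\operatorname{Var}W_I\ge A|I|/2\quad\text{for every run $I$ of at most $Q$ blocks.}\tag{3.4}$$

Suppose the partition has $M>Q$ blocks. Group them from the left, closing a group as soon as its variance reaches $QA/2$. By (3.4), a closed group has at most $Q$ blocks. Attach the remainder, which has fewer than $Q$ blocks, to the last group.

Within a closed group or the remainder, initial sums have standard deviation at most $\sqrt{QA/2}+B\le\sqrt{QA}$. So for each final group, Lemma 2.4 with unit weights has
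$$\sigma\le4\sqrt{QA},\qquad b\le B(2Q)^{1/4}=o(\sqrt{QA}).$$
Given the past, the sum over a group therefore has fourth moment at most $160^4(QA)^2$ and mean $o(\sqrt{QA})$. The same bound on the mean holds for the remainder. Consequently the covariances between groups are $o(QA)$, and attaching the remainder lowers the last variance by at most $o(QA)$.

The new partition thus has level $A'=QA/3$ and $M'\ge M/(2Q)$ blocks, so that $M'A'\ge MA/6$. Levels are $O(n^2)$, so the procedure stops after at most $3/\rho$ steps, with at most $Q$ blocks. By (3.4),
$$\operatorname{Var}\sum_{i\le n}\xi_i\ge\tfrac12\,6^{-3/\rho}\lfloor n/g\rfloor A_0\ge cn\epsilon.\qquad\square$$

Both logarithmic rates in Theorem 3.1 are sharp, even under (A₄).

**Theorem 3.2** *Let (A₂) and (A₃) hold, and fix $x$ with $f(x)>0$. Let $\bar\varphi(n)$ be a positive sequence that decreases to zero, and suppose that*
$$\theta:=\limsup_{n\to\infty}\bar\varphi(n)\sqrt{\log n}\in(0,\infty].$$
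*There is a sample satisfying (A₄), with $\varphi(n)\le\bar\varphi(n)$ for all $n$, for which*
$$\sigma_1^2(x)\le e^{-c\theta}f(x)\|K\|^2.$$
*Here $c>0$ depends only on $\alpha_2$. In particular, $\sigma_1^2(x)=0$ if $\theta=\infty$.*

*Proof* Choose $0=n_0<n_1<\cdots$ with $n_{k-1}^2/n_k\to0$ and $\bar\varphi(n_k)\sqrt{\log n_k}\to\theta$. Take each $n_k$ large enough for the estimates below. The stretches $(n_{k-1},n_k]$ will be independent of one another. To construct one of them, write $n=n_k$ and put
$$J=\Big\lfloor\frac{1-\alpha_2}2\log_2n\Big\rfloor,\qquad g=\lfloor(n-n_{k-1})2^{-J}\rfloor,\qquad \eta=\frac{c_1\bar\varphi(n)}{\sqrt J},$$
where $c_1$ is a small absolute constant. Then $g\epsilon\to\infty$, $2^Jg\sim n$, and we may assume $\eta\le1/20$.

We define laws $\Pi_j$ for blocks of $2^jg$ observations. Under $\Pi_0$ the observations are independent with density $f$. Given $\Pi_j$, let $T$ be the centered sum of the $\xi_i$ over the block and let $\sigma_j^2$ be its variance. Put
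$$s_j=\chi(T/\sigma_j)-E\chi(T/\sigma_j),\qquad \chi(y)=\tfrac12\max(-1,\min(y,1)),$$
$$\Pi_{j+1}(dy,dy')=\{1-\eta s_j(y)s_j(y')\}\,\Pi_j(dy)\Pi_j(dy').$$
Both halves of $\Pi_{j+1}$ have law $\Pi_j$. Hence every observation has density $f$, and every pair has density at most $2f\otimes f$. The stretch consists of a block with law $\Pi_J$, followed by fewer than $2^J$ independent observations.

We first compute the variance. We have
$$\sigma_{j+1}^2=2\sigma_j^2-2\eta(ETs_j)^2\ge1.9\,\sigma_j^2.$$
Put $Z=T/\sigma_j$ and $\mu_j=E|Z|^3$ under $\Pi_j$. Since $\sigma_0^2\sim g\epsilon f(x)\|K\|^2\to\infty$ and $K$ is bounded, $\mu_0\le13$. The recursion $\mu_{j+1}\le1.05(2\mu_j+6)/1.9^{3/2}$ then gives $\mu_j\le13$ for all $j$. By the Cauchy-Schwarz inequality,
$$1=(EZ^2)^2\le E\min(Z^2,|Z|)\;E\max(Z^2,|Z|^3)\le14\,E\min(Z^2,|Z|).$$
Thus $ETs_j=\frac12\sigma_jE\min(Z^2,|Z|)\ge\sigma_j/28$, and
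$$\sigma_J^2\le2^J\sigma_0^2\exp(-\eta J/784).$$
All other observations up to time $n$ contribute at most $(n_{k-1}^2+2^J)E\xi_1^2=o(n\epsilon)$. Since $\eta J=c_1\bar\varphi(n)\sqrt J$, the stated bound follows along $n_k$.

It remains to bound the mixing coefficients. Fix a time $t$ in the block with law $\Pi_J$. Let $N_0\subset\dots\subset N_J$ be the nested blocks containing $t$, and let $N_j'$ be the other half of $N_{j+1}$. The future of $t$ in $N_J$ consists of at most $J+1$ pieces. These are the rest $R_{-1}$ of $N_0$, and those blocks $R_l=N_l'$ that lie after $t$.

Let $\nu$ be the law under which the pieces are independent, $R_{-1}$ has independent entries with density $f$, and $R_l$ has law $\Pi_l$. Given any values of the past, the future has density $e^H/E_\nu e^H$ with respect to $\nu$, where
$$H=\sum_{j<J}\log\{1-\eta s_j(N_j)s_j(N_j')\}.$$
Replace $R_l$ by an independent copy, and let $\Delta_l$ be the resulting change in its sum. Only the terms with $j\ge l$ are affected. Put $\sigma_{-1}=\sigma_0$. Since $\sigma_j$ grows geometrically, $H$ changes by at most
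$$2\eta\sum_{j\ge l}\min(1,|\Delta_l|/\sigma_j)\le C\eta\Gamma_l,\qquad \Gamma_l=\log(e+|\Delta_l|/\sigma_l),\qquad E_\nu e^{\Gamma_l}\le5.$$

Reveal the pieces one at a time under $\nu$. The martingale differences of $H$ satisfy $|d_l|\le C\eta E_\nu(\Gamma_l\mid R_l)$, and this bound is independent of the earlier pieces. For small $\eta$, the inequality $e^y\le1+y+y^2e^{|y|}$ shows that the conditional mean of $e^{2d_l}$ is at most $1+C\eta^2$. By Jensen's inequality,
$$\frac{E_\nu e^{2H}}{(E_\nu e^H)^2}\le E_\nu e^{2(H-E_\nu H)}\le e^{C\eta^2J}.$$
So the conditional law of the future is within total variation distance $C\eta\sqrt J$ of $\nu$, uniformly in the past. Its unconditional law is a mixture of these laws and obeys the same bound. For small $c_1$, the two laws differ by at most $\bar\varphi(n_k)$.

A cut in the $k$th stretch therefore contributes at most $\bar\varphi(n_k)\le\bar\varphi(m)$ to $\varphi(m)$ when $m\le n_k$. It contributes nothing when $m>n_k$. □

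We turn to the exact range of the integrated variance. Only (A₁) is assumed in the next theorem.

**Theorem 3.3** *(i) If $\sum\varphi^{1/2}(n)<\infty$, then for every Borel set $G$ and every $k\ge1$,*
$$V(G)\ge\big\{\gamma_k-(k+1)\varphi(k)(\gamma_k-\gamma)\big\}\int_Gf.\tag{3.5}$$
*In particular $V(G)\ge\gamma\int_Gf$, and $\limsup nh_n^d\operatorname{Var}f_n(x)\ge\gamma f(x)$ for almost every $x$.*

*(ii) For every $m\ge0$ and $v\in[\gamma_{m+1},(m+1)\|K\|^2]$, there is an $m$-dependent sample with $\sigma_1^2(x)=vf(x)$ for all $x$, and $V(G)=v\int_Gf$ for all $G$.*

*(iii) Over $m$-dependent samples, the range of $V(\mathbb R^d)$ is exactly $[\gamma_{m+1},(m+1)\|K\|^2]$. Over samples with $\sum\varphi^{1/2}(n)<\infty$, it is $[\gamma,\infty)$ if $\gamma_k=\gamma$ for some $k$, and $(\gamma,\infty)$ otherwise.*

*Proof* (i) Write $h=h_n$ and $\xi_i^G(x)=\xi_i(x)1_G(X_i)$. By Lemma 2.2,
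$$\frac1{n\epsilon}\int\operatorname{Var}\sum_{i\le n}\big\{1_G(x)\xi_i(x)-\xi_i^G(x)\big\}dx\le C\int K^2(u)\,P\{1_G(X_1+hu)\ne1_G(X_1)\}\,du.$$
The right-hand side tends to zero, by continuity of translation in $L^1$. Hence
$$V(G)=\liminf\,(n\epsilon)^{-1}\int\operatorname{Var}\sum_{i\le n}\xi_i^G(x)\,dx.$$

Fix $g$ and pass to the blocks of the $g$-partition, at a cost of at most $r_g\|K\|^2$. If $X,X'$ are independent with density $f$, then $E|\kappa((X-X')/h)|\to0$. So, uniformly over blocks $I$,
$$\epsilon^{-1}\int\operatorname{Var}\sum_{i\in I}\xi_i^G(x)\,dx=E\,\mathcal E\big((X_i/h)_{i\in I,\,X_i\in G}\big)+o(1).\tag{3.6}$$

Fix $R$. Among the indices occurring on the right, join $i$ and $j$ when $|X_i-X_j|\le Rh$. Pairs from different connected components change the energy by at most $2g|I|\sup_{|y|>R}|\kappa(y)|$. A component of size $N$ has energy at least $N\gamma$, and at least $N\gamma_k$ if $N\le k$.

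Call $i\in I$ *marked* if $X_i\in G$ and $|X_j-X_i|\le2gRh$ for some $j\in I$ with $j\ge i+k$. A component of size $N>k$ contains at least $N-k\ge N/(k+1)$ marked indices. Conditioning on $\mathcal F_1^i$ and using Lemma 2.1,
$$P(i\text{ is marked})\le\{\varphi(k)+Cg(gRh)^d\}\int_Gf.$$
Thus (3.6), divided by $|I|$, is at least the right-hand side of (3.5) minus $2g\sup_{|y|>R}|\kappa(y)|+o(1)$. Let $n$, $R$ and $g$ tend to infinity in this order to obtain (3.5).

Since $\varphi$ is nonincreasing and $\sum\varphi^{1/2}(k)<\infty$, we have $k\varphi(k)\to0$. This gives $V(G)\ge\gamma\int_Gf$. The normalized variance is uniformly bounded by Lemma 2.2, so the reverse Fatou lemma on bounded sets gives the almost everywhere statement.

(ii) We use groups of antithetic observations, in the spirit of Hammersley and Morton [18]. For a configuration $\mathbf a$ of size $N$ and a scale $s>0$, put $p_s(z)=\min_jf(z+sa_j)$. Define a group of $N$ observations as follows.

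- With probability $\int p_s$, draw $Z$ with density proportional to $p_s$ and use the points $Z+sa_j$.
- Otherwise, draw the $N$ points independently, the $j$th with density proportional to $f-p_s(\cdot-sa_j)$.

Each point has density $f$. By uniform continuity, $\sup|f-p_s(\cdot-sa_j)|\to0$ as $s\to0$. The second case therefore contributes $o(\epsilon)$ to the second moment of the group sum $\sum_j\xi_j$. The first contributes
$$\epsilon\int\Big(\sum_jK(u-sa_j/h)\Big)^2p_s(x-hu)\,du.$$
Replacing $p_s(x-hu)$ by $f(x)$ changes this integral by at most
$$N\sum_j\int K^2(u)\,|p_s(x-sa_j-hu)-f(x)|\,du.$$
In view of (2.1), as $s,h\to0$, and whatever their ratio,
$$\epsilon^{-1}\operatorname{Var}\sum_j\xi_j=f(x)\,\mathcal E(s\mathbf a/h)+o(1).\tag{3.7}$$

Write $v=\vartheta\gamma_{m+1}+(1-\vartheta)(m+1)\|K\|^2$ with $\vartheta\in[0,1]$. Build the sample from independent consecutive groups of two types. The first type uses a configuration attaining $\gamma_{m+1}$. The second consists of $m+1$ copies of one observation. Arrange the types so that the first occupies an asymptotic fraction $\vartheta$ of the indices. A group that starts in $((k-1)!,k!]$ uses the scale $s=h_{k!}$.

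This sample is $m$-dependent. Every dilation of the first configuration has energy per point at least $\gamma_{m+1}$, so (3.7) gives $\sigma_1^2(x)\ge vf(x)$. Along $n=k!$, all but $o(n)$ indices have $s=h_n$, and the limit is $vf(x)$.

For any $m$-dependent sample, splitting the indices modulo $m+1$ gives
$$n\epsilon\operatorname{Var}f_n(x)\le(m+1)\int K^2(u)f(x-hu)\,du.\tag{3.8}$$
The right-hand side converges pointwise and in $L^1$. Fatou's lemma, and generalized dominated convergence along $k!$, now give $V(G)=v\int_Gf$.

(iii) For $m$-dependent samples, combine (3.5) for $k=m+1$, (3.8) and (ii). For the larger class, $V(\mathbb R^d)$ is finite by Lemma 2.2. Part (ii) produces every value above $\gamma$, and also $\gamma$ itself if some $\gamma_k=\gamma$. If all $\gamma_k>\gamma$, apply (3.5) with $(k+1)\varphi(k)<1$ to see that $\gamma$ is not attained. □

The last theorem locates the endpoint. We call $K$ a *Fourier kernel* if $\hat K$ is the indicator of a ball centered at the origin. For $d=1$ these are the rescalings of $\sin(\pi u)/(\pi u)$. Put
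$$\beta_1=\frac12,\qquad \beta_8=\frac3{2\pi^4},\qquad \beta_{24}=\frac{12!}{2^{24}\pi^{12}}.$$

**Theorem 3.4** *(i) $\gamma(K)=\|K\|^2$ if and only if $\kappa\ge0$. Under (A₂), $\gamma(K)\ge w(K)>0$. If in addition $\int|u|^2|K|<\infty$, $\int uK=0$ and $\int|u|^2K=0$, then $\gamma_2(K)<\|K\|^2$.*

*(ii) Let $d\in\{1,8,24\}$ and let $|\hat K(\zeta)|$ be a nonincreasing function of $|\zeta|$. Then every sample with $\sum\varphi^{1/2}(n)<\infty$ has $V(\mathbb R^d)>\beta_d\|K\|^2$. For a Fourier kernel, $\gamma(K)=\beta_d\|K\|^2$, and the range of $V(\mathbb R^d)$ over these samples is exactly $(\beta_d\|K\|^2,\infty)$.*

*Proof* (i) We have $\gamma_1=\kappa(0)=\|K\|^2$. If $\kappa\ge0$, then $\mathcal E(\mathbf a)\ge N\kappa(0)$. If $\kappa(y)<0$, the pair $(0,y)$ has energy per point $\kappa(0)+\kappa(y)<\|K\|^2$.

Integrating the inequality of Lemma 2.3 gives $\mathcal E(\mathbf a)\ge Nw(K)$. Under the moment conditions,
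$$\int|y|^2\kappa(y)\,dy=2\int|u|^2K-2\Big|\int uK\Big|^2=0.$$
Since $\kappa$ is continuous and $\kappa(0)>0$, it must be negative somewhere.

(ii) The lower bound uses the linear programming method of Cohn and Elkies [19]. Let $S(\zeta)=\sum_je^{2\pi i\zeta\cdot a_j}$, so that $\mathcal E(\mathbf a)=\int|\hat K|^2|S|^2$. Let $B_r$ be the ball of radius $r$ about the origin, and note that $\beta_d=1/\operatorname{vol}B_{r_d}$.

The function $p$ of Lemma 2.6 is positive definite, so $p\le p(0)=1$ and hence $p\le1_{B_{r_d}}$. This inequality is strict on a set of positive measure, and $S\ne0$ almost everywhere. Thus
$$\int_{B_{r_d}}|S|^2>\int p|S|^2=\sum_{j,l}\hat p(a_j-a_l)\ge N.$$
By dilation, $\int_{B_r}|S|^2>\beta_dN\operatorname{vol}B_r$ for every $r>0$. Integrating over the level sets of $|\hat K|^2$ gives $\mathcal E(\mathbf a)>\beta_dN\|K\|^2$. Each $\gamma_k$ is attained, so $\gamma_k>\beta_d\|K\|^2$ for all $k$. The strict bound on $V(\mathbb R^d)$ follows from (3.5).

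For a Fourier kernel we may assume by scaling that $\hat K=1_{B_{r_d}}$, so $\beta_d\|K\|^2=1$. Let $\mathcal L$ be $\mathbb Z$, $E_8$ or the Leech lattice. It is self-dual, has covolume one and has minimal length $r_d$. For $0<t<1$, take a basis $b_1,\dots,b_d$ of $t\mathcal L$, and let $\mathbf a$ consist of the $N=q^d$ points $\sum_in_ib_i$ with $0\le n_i<q$.

Then $|S|^2/N$ is a product of Fejér kernels in the variables $\zeta\cdot b_i$. As $q\to\infty$, it converges vaguely to the measure with mass $t^{-d}$ at each point of $t^{-1}\mathcal L$. Only the origin lies in the closed ball $B_{r_d}$, so $\mathcal E(\mathbf a)/N\to t^{-d}$. Letting $t\uparrow1$ gives $\gamma(K)=1$. Theorem 3.3(iii) completes the proof. □

**Remark 3.1** The kernels in Yang and Hu [11] are bounded probability densities, and their mixing rate gives $\sum\varphi^{1/2}(n)<\infty$. By Theorem 3.1, the variance hypothesis of their Theorem 3.1 follows from $f(x)>0$. By Theorems 3.1 and 3.3(ii), the possible values of their constant $\sigma_1^2(x)$ at such a point are exactly $[f(x)\|K\|^2,\infty)$.

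**Remark 3.2** The established route to slow mixing rates uses $\rho(n)\le2\varphi^{1/2}(n)$ and the condition $\sum_j\rho(2^j)<\infty$, as in Ibragimov [14] and Bradley [6]. For $\varphi(n)=O((\log n)^{-s})$, this requires $s>2$. For the variance formula under (A₂)-(A₄), Theorems 3.1 and 3.2 replace it by the necessary and sufficient rate $o((\log n)^{-1/2})$, without stationarity. The gain has two sources. Lemma 2.4 is linear in the mixing coefficient, and (2.4) charges the $J$ time scales together, at a cost $\sqrt J$ in place of $J$.

**Remark 3.3** In Theorem 3.4, $\beta_d=2^{-d}/\Delta_d$, where $\Delta_d$ is the optimal sphere packing density. The link between packings and sampling lattices for band-limited functions goes back to Petersen and Middleton [20]. What is added here is that the same constant gives the best integrated variance over all samples with $\sum\varphi^{1/2}(n)<\infty$.

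Our examples are not stationary and are built for the given bandwidths. Their small variances occur along a subsequence, as the lower limit in (1.1) permits. We do not determine $\gamma(K)$ for Fourier kernels in other dimensions. For a signed kernel satisfying (A₂) and a single point with $f(x)>0$, we show only that the infimum of $\sigma_1^2(x)/f(x)$ over samples with $\sum\varphi^{1/2}(n)<\infty$ lies between $w(K)$ and $\gamma(K)$.
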